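\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Direct Revelation Is Asymptotically Optimal for Dominant-Strategy Implementations of Distributed Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Groves taxes make the faithful execution of a distributed optimization algorithm an approximate ex-post Nash equilibrium. We determine, to first order, how much communication is needed to make it an approximately dominant strategy. A fixed number of followers have well-conditioned quadratic costs on $\R^d$. The expected efficiency loss and the expected gain from a deviation must both be at most $\epsilon$. In ex-post equilibrium, $O(d\log^2(1/\epsilon))$ bits per follower suffice. In dominant strategies, we prove that the optimal number is $(1+o(1))\frac{d^2}{4}\log_2\frac1\epsilon$ as $d\to\infty$ and $\epsilon\to0$ at arbitrary relative rates. This is the cost of reporting the entire cost function. Order $d^2$ bits are already necessary at a sufficiently small constant $\epsilon$. The lower bound allows private channels, secret randomization and taxes of any bounded size, and it also bounds the information that each follower discloses. A similar bound holds for resource allocation, and hence for dual decomposition.
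\end{abstract}

\section{Introduction}
\label{secintro}

A leader must choose a decision $z\in\R^d$ on behalf of $N\ge2$ followers. Follower $i$ privately knows a parameter $\theta_i=(A_i,a_i)$, and the leader's problem is
\begin{equation}
\label{eqsocial}
\min_{z\in\R^d}\ \sum_{i=1}^N v(z;\theta_i),\qquad v(z;\theta_i)=\tfrac12z^\top A_iz-a_i^\top z .
\end{equation}
Least-squares estimation, matrix-weighted consensus and finite-horizon linear-quadratic control all lead to problems of this form. The leader could ask for the matrices $A_i$, each of which has about $d^2/2$ free entries. An iterative algorithm is much cheaper. If the matrices are well conditioned, each follower need only send logarithmically many vectors.

Self-interested followers need a reason to execute such an algorithm. Building on Groves \cite{groves} and on Parkes and Shneidman \cite{parkes}, Tanaka, Farokhi and Langbort \cite{tfl} showed that suitable taxes drive the gain from cheating to zero as the number of iterations grows. Their reasons for avoiding direct revelation include the burden of reporting a whole cost function and the resulting loss of privacy. Payment schemes for distributed optimization continue to be developed \cite{chenwang,xie}.

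The guarantee in \cite{tfl} is an \emph{ex-post Nash equilibrium}: faithful execution is nearly optimal provided that the other followers are faithful. The direct Groves mechanism offers more, since truthful reporting is a \emph{dominant strategy} there. The authors of \cite{tfl} adopt the weaker concept because the stronger one is hard to obtain, and they give a quadratic example to illustrate the difference. This leaves a basic question. Can some other algorithm, with some other tax, combine the economy of iteration with the incentives of direct revelation?

The informational cost of incentives has been studied in \cite{reichelstein,conitzer,fadel}. For two bidders with sufficiently rich valuations, dominance costs only polynomially more communication than ex-post equilibrium \cite{taxation}. In other domains the gap is exponential. Rubinstein et al.\ \cite{rst} proved this for a specially constructed problem, and Dobzinski, Ron and Vondr\'ak \cite{drv} proved it for welfare maximization with gross substitutes. Qiu \cite{qiu} recently extended the latter result to approximate welfare maximization.

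These three papers are the closest to ours. They use opponents whose behavior is contingent on what they observe, and so do we. Their lower bounds concern exact dominance, in deterministic mechanisms or mixtures of them, and valuations described by long tables. They do not apply to (\ref{eqsocial}) with the approximate incentives of \cite{tfl}. Private channels and dominance in expectation are both named as directions for further research in \cite{drv}.

We answer the question in the negative. The contributions are as follows.

\subsubsection{Optimality of direct revelation}
Theorem \ref{theomain} shows that, for each $\gamma\in(0,1)$ and all large $d$, every follower in an $\epsilon$-efficient and $\epsilon$-dominant mechanism sends at least
\[
(1-\gamma)\frac{d^2}{4}\log_2\frac1{N^3\epsilon}-C_\gamma d^2
\]
bits in expectation on some instance. For fixed $N$, this matches the quantized direct mechanism, including the leading constant. The same bound holds for the mutual information between a follower's Hessian and his conversation with the leader, under a suitable prior.

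\subsubsection{A lower-bound method for randomized mechanisms}
We use an opponent who postpones the choice of his Hessian and then correlates it with a random rotation. Averaged over the rotation, he is statistically identical to a faithful follower, so the efficiency guarantee still applies. For each fixed rotation he is an admissible opponent, so the incentive guarantee applies too. Comparing the two guarantees gives an inequality from which the taxes cancel.

Section \ref{secexample} illustrates the obstruction. Section \ref{secframework} gives the model and the main theorem, which is proved in Sections \ref{secrotation} and \ref{secdisclosure}. Section \ref{secdd} treats dual decomposition, and Section \ref{secdiscussion} discusses the scope of the results.

\section{Motivating Example}
\label{secexample}

Let $N=2$, $\theta_1=(I,a)$ and $\theta_2=(B,0)$. The solution of (\ref{eqsocial}) is $z=Qa$, where $Q=(I+B)^{-1}$. Two messages suffice to find it: follower 1 announces $a$, and follower 2 returns $Qa$.

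Let $J$ be the rotation by a right angle in some plane. Suppose that follower 2 answers each unit vector $a$ in that plane with
\[
z(a)=\tfrac12a+\tfrac16Ja .
\]
Every such answer is legitimate, because it is the faithful answer for the symmetric matrix
\[
Q=\tfrac12I+\tfrac16\big((Ja)a^\top+a(Ja)^\top\big).
\]
The corresponding $B$ satisfies $\frac12I\preceq B\preceq2I$.

Now take sixteen equally spaced unit vectors $a^0,\dots,a^{15}$ in the plane, ordered in the direction of $J$, and put $a^{16}=a^0$. Consider the gain of type $a^{k+1}$ from announcing $a^k$. When these gains are added, the taxes and the terms $\frac12|z|^2$ cancel. The average gain is therefore
\[
\ip{a^{k+1}-a^k}{z(a^k)}=\tfrac16\sin\tfrac\pi8-\tfrac12\big(1-\cos\tfrac\pi8\big)>\tfrac1{40}.
\]
No tax makes faithfulness even $\frac1{40}$-dominant in this protocol. In the terminology of Rochet \cite{rochet}, follower 2 has destroyed cyclic monotonicity.

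The leader has many possible defenses. He can first ask for a random sketch of $B$ and check later answers against it. He can hide $a$ among decoys, or release it gradually with noise. Our task is to show that no combination of such devices is substantially cheaper than asking for $B$.

\section{Dominant Strategies in Indirect Mechanisms}
\label{secframework}

\subsection{Framework}

Let $\Sym$ be the space of symmetric $d\times d$ matrices, with the Frobenius inner product and the associated Lebesgue measure. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_V$ for the orthogonal projection onto a subspace $V$. Every follower's type lies in
\[
\Theta=\{(A,a)\in\Sym\times\R^d:\ \tfrac12I\preceq A\preceq2I,\ |a|\le1\}.
\]

A \emph{mechanism} runs for a bounded number of steps. In each step the leader selects a follower, privately sends him a \emph{query}, and receives a one-bit \emph{reply}. A query is a finite string of any length. Longer replies are obtained by repeating this step. At the end, the leader outputs a decision $z$ and taxes $p_1,\dots,p_N$. All his choices may depend on the earlier replies and on secret random coins. We assume that all maps are measurable and that the outputs are bounded by some constant, which may depend on the mechanism.

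A follower's \emph{view} is the sequence of his own queries and replies. An \emph{action} $s_i$ assigns a distribution of replies to every view that ends with a query. Programs with private random coins are covered by this definition \cite{kuhn}. The mechanism suggests an action $\sigma_i(\theta_i)$ to each type. The expected net cost of follower $i$ under the actions $s=(s_1,\dots,s_N)$ is
\[
J_i(s;\theta_i)=\Ex[v(z;\theta_i)+p_i].
\]
Broadcast and peer-to-peer protocols fit this model, since the leader can forward messages.

\begin{definition}
A mechanism is \emph{$\epsilon$-efficient} if, for every $\theta\in\Theta^N$, the expected social cost under the suggested actions exceeds the minimum in (\ref{eqsocial}) by at most $\epsilon$.
\end{definition}

\begin{definition}
A mechanism is \emph{$\epsilon$-dominant} if
\begin{equation}
\label{eqdominant}
J_i(\sigma_i(\theta_i),s_{-i};\theta_i)\le J_i(s_i,s_{-i};\theta_i)+\epsilon
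\end{equation}
for all $i$, $\theta_i$, $s_i$ and $s_{-i}$. It is \emph{$\epsilon$-ex-post incentive compatible} if (\ref{eqdominant}) holds whenever $s_{-i}=\sigma_{-i}(\theta_{-i})$ for some $\theta_{-i}$.
\end{definition}

Asymptotic incentive compatibility in \cite{tfl} asks for the second property along a sequence with $\epsilon\to0$.

Let $K_i$ be the supremum, over $\theta\in\Theta^N$, of the expected number of bits sent by follower $i$ under the suggested actions. The leader's messages are not counted.

\subsection{Two benchmark mechanisms}

The following upper bounds combine Groves taxes with standard quantization arguments. For the first, compare \cite{tfl,tsitsiklis}.

\begin{proposition}
\label{propexpost}
For $0<\epsilon\le1$, there is an $\epsilon$-efficient, $\epsilon$-ex-post incentive compatible mechanism with $K_i=O(d\log^2(N/\epsilon))$ for every $i$.
\end{proposition}

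\begin{proposition}
\label{propdirect}
For $0<\epsilon\le1$, there is an $\epsilon$-efficient, $\epsilon$-dominant mechanism in which each follower only reports a quantized type, and
\[
K_i\le\frac{d(d+3)}4\log_2\frac N\epsilon+9d^2 .
\]
\end{proposition}

Both are proved in Appendix \ref{appbench}.

\subsection{Main result}

\begin{theorem}
\label{theomain}
For every $\gamma\in(0,1)$ there are constants $d_0$ and $C$, depending only on $\gamma$, with the following property. Let $d\ge d_0$, $N\ge2$ and $\epsilon>0$. In every $\epsilon$-efficient and $\epsilon$-dominant mechanism, every follower $i$ satisfies
\begin{equation}
\label{eqmain}
K_i\ \ge\ (1-\gamma)\frac{d^2}4\log_2\frac1{N^3\epsilon}-Cd^2 .
\end{equation}
Moreover, for each $i$ there is a product distribution on $\Theta^N$, independent of the mechanism, under which the right side of (\ref{eqmain}) is a lower bound on the mutual information, in bits, between $A_i$ and the final view of follower $i$ in a faithful run.
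\end{theorem}

Together with Proposition \ref{propdirect}, this gives the optimal communication to first order.

\begin{corollary}
\label{corsharp}
Fix $N\ge2$. The infimum of $\max_iK_i$ over $\epsilon$-efficient, $\epsilon$-dominant mechanisms is
\[
(1+o(1))\frac{d^2}4\log_2\frac1\epsilon
\]
as $d\to\infty$ and $\epsilon\to0$, at arbitrary relative rates. It is of order $d^2$ for each sufficiently small fixed $\epsilon>0$.
\end{corollary}

\begin{remark}
The lower bound passes to every larger type space. In particular, it holds under Assumption 1 of \cite{tfl}, which requires the type spaces to contain all quadratic costs. It uses neither individual rationality nor budget balance.
\end{remark}

The proof has two parts. Section \ref{secrotation} restricts the linear coefficient $a$ of follower 1 to a subspace $E$. It shows that the replies of follower 2 must nearly fix his matrix, as seen within $E$, along some direction that is far from $a$. Section \ref{secdisclosure} uses the fact that the leader does not know $E$. To meet this requirement for most subspaces through $a$, he must obtain almost a full description of the matrix.

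\section{What Dominance Forces a Follower to Commit To}
\label{secrotation}

In this section and the next, we fix an $\epsilon$-efficient, $\epsilon$-dominant mechanism. By relabeling, it suffices to prove Theorem \ref{theomain} for $i=2$. Put
\begin{equation}
\label{eqparameters}
\eta=\frac\gamma{20},\qquad r=\Big\lceil\frac2\eta\Big\rceil,\qquad
\beta=\frac{\eta^2}{392},\qquad n=\Big\lfloor\frac{\beta d}8\Big\rfloor,\qquad
\delta=\sqrt{N^3\epsilon}.
\end{equation}
We may assume $\delta\le1$, since otherwise (\ref{eqmain}) is trivial. Throughout, $d$ is large in terms of $\gamma$. In particular, $n\ge r$.

\subsection{The instances and the views}

For $G\in\Sym$ with $\|G\|\le1$, define
\[
B(G)=N\Big(I+\frac G{4N}\Big)^{-1}-(N-1)I .
\]
An eigenvalue $t$ of $G$ gives the eigenvalue $1-\frac{t/4}{1+t/(4N)}$ of $B(G)$. Hence $\|B(G)-I\|\le2/7$. Consider the types
\[
\theta_1=(I,a),\qquad \theta_2=(B(G),0),\qquad \theta_j=(I,0)\quad(j\ge3),
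\]
where $|a|=1$. The efficient decision is $z^*=a/N+Ga/(4N^2)$. The excess social cost of $z$ is at least $\frac N4|z-z^*|^2$. Thus the rescaled decision $y=4N^2(z-a/N)$ of a faithful run satisfies
\begin{equation}
\label{eqaccuracy}
\Ex|y-Ga|^2\le64\delta^2 .
\end{equation}

Fix a subspace $E\subset\R^d$ of dimension $2n+1$. In the \emph{reference experiment}, $G$ is uniform on $\{G\in\Sym:\|G\|\le1\}$, the vector $a$ is independent and uniform on the unit sphere of $E$, and all followers are faithful. We also write $X=\sqrt d\,G$.

Let $\omega$ collect the coins of everyone except follower 2. Let $H$ be the final view of follower 2, followed by an end mark that we treat as a query. The run \emph{passes through} $h$ if $h$ is a prefix of $H$. We denote the probability of this event by $\Prb(h)$ and ignore views with $\Prb(h)=0$. There are countably many views.

The usual product structure of communication protocols (see, e.g., \cite{bjks}) gives
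\[
\Prb(\text{the run passes through }h\mid G,a,\omega)=\ell_h(G)\,\chi_h(a,\omega).
\]
Here $\ell_h(G)$ is the product of the probabilities of the replies in $h$. The factor $\chi_h(a,\omega)\in\{0,1\}$ indicates whether the leader issues the queries in $h$ when he receives those replies. Two facts follow.
\begin{itemize}
\item[(V1)] Given that the run passes through $h$, the matrix $G$ is independent of $(a,\omega)$. Its law $\mu_h$ has a bounded density proportional to $\ell_h$, and does not depend on $E$.
\item[(V2)] Let $\Sigma_h=\Ex[aa^\top\mid\text{the run passes through }h]$. Appending a query to $h$ does not change $\mu_h$. Appending a reply does not change $\Sigma_h$.
\end{itemize}

\subsection{Measuring the remaining freedom}

For a bounded random vector $Y$ in an $m$-dimensional Euclidean space, let
\[
w(Y)=\sup\Ex\ip gY ,
\]
where the supremum is over all couplings of $Y$ with a standard Gaussian vector $g$. This is the maximal covariance functional of optimal transport. It depends only on the law of $Y$. If $Y$ is a function of another random variable, any coupling of $g$ with $Y$ extends to that variable, by drawing it conditionally on $Y$.

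We write $\Ent$ for differential entropy in nats and use its standard properties \cite{cover}.

\begin{lemma}
\label{lemw}
The functional $w$ has the following properties.
\begin{itemize}
\item[(a)] $0\le w(Y)\le(m\,\Ex|Y-c|^2)^{1/2}$ for every constant vector $c$.
\item[(b)] $w(LY)\le\|L\|\,w(Y)$ for every linear map $L$.
\item[(c)] If the law of $Y$ is a countable mixture of the laws of vectors $Y_k$ with weights $t_k$, then $\sum_kt_kw(Y_k)\le w(Y)$.
\item[(d)] If $Y$ has a bounded density, then $\Ent(Y)\le m\ln(7w(Y)/m)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{appw}. The proof of (d) uses the coordinatewise transport familiar from Talagrand's inequality \cite{talagrand}.
\end{proof}

\begin{definition}
A \emph{probe} in $E$ is a pair $(q,F)$, where $q\in E$ is a unit vector and $F\subset E\cap q^\perp$ is a subspace of dimension $2n+1-r$. Its \emph{freedom} at the view $h$ is
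\[
w_h(q,F)=w(P_FXq),\qquad\text{where }G\sim\mu_h .
\]
\end{definition}

\subsection{The rotating opponent}

The next lemma is the only place where incentives are used. It says that once follower 2 has learned a direction correlated with $a$, some probe must already have little freedom, on average.

\begin{lemma}
\label{lemrotation}
Let $\mathcal T$ be a set of views, none of which is a prefix of another. Suppose that $\|\Sigma_h\|\ge2/r$ for all $h\in\mathcal T$. Then there are probes $(q_h,F_h)$ in $E$ such that
\[
\sum_{h\in\mathcal T}\Prb(h)\,w_h(q_h,F_h)\le C_0\,r\delta d ,
\]
where $C_0\ge8$ is an absolute constant.
\end{lemma}

\begin{proof}
(Step 1: a coupling.) For an orthonormal basis $(e_j)$ of $E$, let
\[
\Omega=\frac1{\sqrt d}\sum_{j<k}g_{jk}\,(e_ke_j^\top-e_je_k^\top),
\]
where the $g_{jk}$ are independent standard Gaussians. The law of $\Omega$ does not depend on the basis. Indeed, on $E$ it is the law of $(Z-Z^\top)/\sqrt{2d}$, where $Z$ has independent standard Gaussian entries. By (\ref{eqgaussian}) in Appendix \ref{appgeometry}, $\Ex\|\Omega\|^4$ is bounded by an absolute constant.

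Fix $h\in\mathcal T$. Take the basis to consist of eigenvectors of $\Sigma_h$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Write $X_{jk}=e_j^\top Xe_k$. Then
\begin{equation}
\label{eqcommutator}
\tr(\Omega^\top G\Sigma_h)=\sum_k\lambda_k\ip{\Omega e_k}{Ge_k}
=\frac1d\sum_{j<k}(\lambda_j-\lambda_k)\,g_{jk}X_{jk}.
\end{equation}
The eigenvalues sum to one, so $\lambda_1-\lambda_k\ge1/r$ for $k>r$. Put $q_h=e_1$ and $F_h=\spn\{e_k:k>r\}$. By Lemma \ref{lemw}(b), the vector $Y=((\lambda_1-\lambda_k)X_{1k})_{k>r}$ satisfies $w(Y)\ge w_h(q_h,F_h)/r$ under $\mu_h$.

Couple $(g_{1k})_{k>r}$ with $G\sim\mu_h$ so as to attain at least half of $w(Y)$. Draw the other $g_{jk}$ independently. This defines a joint law $\nu_h$ of $(\Omega,G)$ with the prescribed marginals, and (\ref{eqcommutator}) gives
\begin{equation}
\label{eqcoupling}
\Ex_{\nu_h}\tr(\Omega^\top G\Sigma_h)\ge\frac{w_h(q_h,F_h)}{2rd}.
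\end{equation}

(Step 2: an action of follower 2.) For each value of $\Omega$, define an action $\tau_\Omega$ as follows. Draw $G_0$ from the uniform prior and act faithfully for $G_0$. If the view reaches some $h\in\mathcal T$, draw $G$ from $\nu_h(\cdot\mid\Omega)$ and continue from $h$ with the action suggested for $G$. If this never happens, set $G=G_0$.

Let $\Omega$ be random and independent of $(a,\omega,G_0)$. Let follower 2 use $\tau_\Omega$ while the others are faithful. The run up to its arrival at $\mathcal T$ does not depend on $\Omega$. Given arrival at $h$, the pair $(\Omega,G)$ therefore has law $\nu_h$ and is independent of $(a,\omega)$. In particular, $G\sim\mu_h$. By (V1), the triple $(a,G,z)$ has exactly the same law as in the reference experiment. Hence (\ref{eqaccuracy}) still holds, and $\Ex|y|^2\le81$.

Runs that avoid $\mathcal T$ contribute zero to $\Ex\ip{\Omega a}{Ga}$, because on those runs $\Omega$ is independent of $(a,G)$ and has mean zero. Thus (\ref{eqcoupling}) yields
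\begin{equation}
\label{eqlower}
\Ex\ip{\Omega a}{Ga}\ge\frac1{2rd}\sum_{h\in\mathcal T}\Prb(h)\,w_h(q_h,F_h).
\end{equation}

(Step 3: the incentives of follower 1.) Fix $\Omega$. Put $\alpha=\delta/N$ and $R=e^{\alpha\Omega}$, which restricts to a rotation of $E$. Suppose that follower 1 acts as type $a$ against $\tau_\Omega$. Let $\bar z(a)$ be the expected decision and let $c(a)=\Ex[\frac12|z|^2+p_1]$. Type $Ra$ can imitate type $a$, so (\ref{eqdominant}) gives
\[
c(Ra)-\ip{Ra}{\bar z(Ra)}\le c(a)-\ip{Ra}{\bar z(a)}+\epsilon .
\]
The vectors $Ra$ and $a$ have the same law. Averaging first over $a$ and then over $\Omega$, we obtain $\Ex\ip{Ra-a}z\le\epsilon$.

Now $z=a/N+y/(4N^2)$, and $\ip{Ra-a}a=-\frac12|Ra-a|^2\ge-\frac12\alpha^2\|\Omega\|^2$. Consequently,
\begin{equation}
\label{eqcycle}
\Ex\ip{Ra-a}y\le4N^2\epsilon+2N\alpha^2\,\Ex\|\Omega\|^2 .
\end{equation}
Since $\Omega$ is antisymmetric, $\|R-I-\alpha\Omega\|\le\frac12\alpha^2\|\Omega\|^2$. Dividing (\ref{eqcycle}) by $\alpha$ gives
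\[
\Ex\ip{\Omega a}y\le4\delta+2\delta\,\Ex\|\Omega\|^2+\tfrac\delta2\,\Ex\big[\|\Omega\|^2|y|\big].
\]
Also, (\ref{eqaccuracy}) implies $\Ex\ip{\Omega a}{Ga-y}\le8\delta(\Ex\|\Omega\|^2)^{1/2}$. By the Cauchy--Schwarz inequality and the moment bounds above, $\Ex\ip{\Omega a}{Ga}$ is at most an absolute constant times $\delta$. Comparison with (\ref{eqlower}) proves the lemma.
\end{proof}

\subsection{Commitment in a direction that is not needed}

Put $\kappa=C_0r\delta/\eta$. Efficiency only requires follower 2 to give up his freedom in the direction $a$. We now show that dominance requires more.

\begin{definition}
\label{defexposed}
A triple $(h,a,E)$ is \emph{exposed} if some probe $(q,F)$ in $E$ satisfies
\[
\ip qa^2\le\tfrac12\qquad\text{and}\qquad w_h(q,F)\le\kappa d/\eta .
\]
\end{definition}

For fixed $h$, this is a closed condition on $(a,E)$, by continuity and compactness. In particular, it is measurable.

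\begin{lemma}
\label{lemexposed}
For every $E$, the triple $(H,a,E)$ is exposed with probability at least $1-6\eta$ in the reference experiment.
\end{lemma}

\begin{proof}
Call a view $h$ \emph{frozen} if some probe in $E$ has $w_h(q,F)\le\kappa d$. This property depends on $h$ only through $\mu_h$.

(Step 1.) Given $(H,a,\omega)$, the vector $y$ is fixed and $G\sim\mu_H$. By Lemma \ref{lemw}(a) and (b), every probe of the form $(a,F)$ satisfies
\[
w_H(a,F)\le d\,\big(\Ex[\,|Ga-y|^2\mid H,a,\omega]\big)^{1/2}.
\]
By (\ref{eqaccuracy}), the right side has expectation at most $8\delta d$. Hence $H$ is frozen except with probability at most $8\delta/\kappa\le\eta$.

(Step 2.) Let $h^*$ be the shortest frozen prefix of $H$, if there is one. Choose a probe $(q^*,F^*)$, as a function of $h^*$, with $w_{h^*}(q^*,F^*)\le\kappa d$. The law $\mu_{h^*}$ is the conditional average of $\mu_H$. Lemma \ref{lemw}(c) and Markov's inequality give
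\[
\Prb\big(h^*\text{ exists and }w_H(q^*,F^*)>\kappa d/\eta\big)\le\eta .
\]

(Step 3.) Let $\mathcal T$ consist of the views $h$ that are not frozen, satisfy $\|\Sigma_h\|\ge2/r$, and have no proper prefix satisfying this inequality. Every probe at such a view has freedom greater than $\kappa d$. By Lemma \ref{lemrotation}, the run passes through $\mathcal T$ with probability at most $C_0r\delta/\kappa=\eta$.

Suppose that $h^*$ exists and $\|\Sigma_{h^*}\|\ge2/r$. Let $h$ be the shortest prefix of $h^*$ with $\|\Sigma_h\|\ge2/r$. It is not empty, since initially $\|\Sigma_h\|=1/(2n+1)<2/r$. By (V2), it ends with a query. Deleting that query leaves $\mu_h$ unchanged and produces a proper prefix of $h^*$, which is not frozen. Hence $h$ is not frozen, and so $h\in\mathcal T$.

It follows that
\[
\Ex\big[\ip{q^*}a^2\,\mathbf 1_{\{h^*\text{ exists}\}}\big]
=\Ex\big[q^{*\top}\Sigma_{h^*}q^*\,\mathbf 1_{\{h^*\text{ exists}\}}\big]
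\le\frac2r+\eta\le2\eta .
\]
Thus the probability that $h^*$ exists and $\ip{q^*}a^2>1/2$ is at most $4\eta$. Outside the exceptional events of the three steps, $(q^*,F^*)$ satisfies Definition \ref{defexposed}.
\end{proof}

\section{Disclosure of the Cost Function}
\label{secdisclosure}

We now randomize $E$. Let $a$ be uniform on the unit sphere of $\R^d$. Given $a$, let $(E_1,E_2)$ be a uniformly random pair of mutually orthogonal $n$-dimensional subspaces of $a^\perp$, and put
\[
E=\spn\{a\}\oplus E_1\oplus E_2 .
\]
As before, $G$ is independent and uniform, and all followers are faithful. Conditionally on $E$, this is the reference experiment. Conditionally on $a$, the view $H$ is independent of $(E_1,E_2)$.

Call $(h,a)$ \emph{revealing} if $(h,a,E)$ is exposed with probability at least $1/2$ over the choice of $(E_1,E_2)$. Lemma \ref{lemexposed} and Markov's inequality give
\begin{equation}
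\label{eqrevealing}
\Prb\big((H,a)\text{ is revealing}\big)\ge1-12\eta .
\end{equation}

\subsection{Probes in a random subspace}

The probe in Definition \ref{defexposed} may depend on $E$ in any way. We therefore need an estimate that holds for all directions in $E$ at once.

\begin{lemma}
\label{lemgeometry}
Fix a unit vector $a$. Let $U$ be a subspace of $\{D\in\Sym:Da=0\}$ with $\dim U\ge\eta d^2$, and let $(D_j)$ be an orthonormal basis of $U$. If $d$ is large in terms of $\eta$, then with probability greater than $1/2$ over $(E_1,E_2)$,
\begin{equation}
\label{eqgeometry}
\sum_j|P_ED_jq|^2\ge\frac{\beta^2n}{392}
\quad\text{for all unit vectors }q\in E\text{ with }\ip qa^2\le\tfrac12 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appgeometry}.
\end{proof}

We will also use Bessel's inequality. For an orthonormal family $(D_j)$ in $\Sym$ and unit vectors $e$ and $x$, it gives
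\begin{equation}
\label{eqbessel}
\sum_j(e^\top D_jx)^2\le\|ex^\top\|_{\mathrm F}^2=1 .
\end{equation}

\subsection{The entropy of a revealing view}

Write $\Ent_h$ for entropy computed under $\mu_h$. The entropies below are finite, because the densities and their supports are bounded. Every random vector $Y\in\R^m$ with a density satisfies $\Ent(Y)\le\frac m2\ln(2\pi)+\frac12\Ex|Y|^2$. Since $\|X\|_{\mathrm F}^2\le d^2$, we have
\begin{equation}
\label{eqcrude}
\Ent_h(P_UX)\le2d^2\qquad\text{for every subspace }U\subset\Sym .
\end{equation}

\begin{lemma}
\label{lementropy}
There is a constant $C_1\ge1$, depending only on $\eta$, such that the following holds. If $C_1\delta\le1$ and $(h,a)$ is revealing, then
\[
\Ent_h(X)\le4d^2-\Big(\frac{d(d-1)}2-\eta d^2\Big)\ln\frac1{C_1\delta}.
\]
\end{lemma}

\begin{proof}
Put $b=\beta^3/10^4$ and $C_1=7b^{-3/2}C_0r/\eta^2$. For large $d$ we have $\beta^2n/392-r\ge2bd$. Let
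\[
U_0=\{D\in\Sym:Da=0\},\qquad \dim U_0=\frac{d(d-1)}2 .
\]
We claim that every subspace $U\subset U_0$ with $\dim U\ge\eta d^2$ contains a nonzero subspace $W$ such that
\begin{equation}
\label{eqstep}
\Ent_h(P_WX\mid P_{U^\perp}X)\le(\dim W)\ln(C_1\delta).
\end{equation}
Here $U^\perp$ is the orthogonal complement in $\Sym$.

Since $(h,a)$ is revealing, Lemma \ref{lemgeometry} provides a subspace $E$ for which $(h,a,E)$ is exposed and (\ref{eqgeometry}) holds. Let $(q,F)$ be a probe as in Definition \ref{defexposed}. Define $L:\Sym\to F$ by $LD=P_FDq$. Then $\|L\|\le1$ and $w(LX)\le\kappa d/\eta$ under $\mu_h$.

The subspace $F$ has codimension $r$ in $E$. By (\ref{eqgeometry}) and (\ref{eqbessel}), the squared singular values of the restriction $L|_U$ have sum
\[
\sum_j|P_FD_jq|^2\ge\frac{\beta^2n}{392}-r\ge2bd .
\]
At most $d$ of them are nonzero, and none exceeds one. Hence the number $m$ of those that are at least $b$ satisfies $m\ge bd$.

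Let $W\subset U$ be the span of the corresponding right singular vectors. Inverting these $m$ singular values gives a linear map $T:F\to W$ with $\|T\|\le b^{-1/2}$ and $TLP_U=P_W$. Thus
\[
TLX=P_WX+TLP_{U^\perp}X .
\]
The map $TL$ is onto $W$, so $TLX$ has a bounded density. Using Lemma \ref{lemw}(b) and (d), we obtain
\begin{align*}
\Ent_h(P_WX\mid P_{U^\perp}X)&=\Ent_h(TLX\mid P_{U^\perp}X)\le\Ent_h(TLX)\\
&\le m\ln\frac{7b^{-1/2}\kappa d}{\eta m}\le m\ln(C_1\delta).
\end{align*}
This proves (\ref{eqstep}).

Starting from $U_0$, apply the claim repeatedly. Given $U_k$, choose $W_k\subset U_k$ and put $U_{k+1}=U_k\cap W_k^\perp$. Stop at the first index $t$ with $\dim U_t<\eta d^2$. The chain rule gives
\[
\Ent_h(X)=\Ent_h(P_{U_0^\perp}X)+\sum_{k<t}\Ent_h(P_{W_k}X\mid P_{U_k^\perp}X)+\Ent_h(P_{U_t}X\mid P_{U_t^\perp}X).
\]
The first and last terms are each at most $2d^2$ by (\ref{eqcrude}). The dimensions of the $W_k$ sum to at least $d(d-1)/2-\eta d^2$. Since $\ln(C_1\delta)\le0$, the lemma follows from (\ref{eqstep}).
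\end{proof}

\subsection{Proof of Theorem \ref{theomain}}

If $C_1\delta>1$, the right side of (\ref{eqmain}) is negative for a suitable $C=C(\gamma)$. Assume therefore that $C_1\delta\le1$.

We first bound the prior entropy. A standard Gaussian element of $\Sym$ can be written as $(Z+Z^\top)/2$, where $Z$ has independent standard Gaussian entries. Its density is at most one. Since $\Ex\|Z\|\le2\sqrt d$, it has operator norm at most $4\sqrt d$ with probability at least $1/2$. The ball $\{\|X\|\le\sqrt d\}$ therefore has volume at least $\frac12\,4^{-d(d+1)/2}$. As $X$ is uniform on this ball, $\Ent(X)\ge-3d^2$.

Apply Lemma \ref{lementropy} when $(H,a)$ is revealing, and (\ref{eqcrude}) otherwise. By (\ref{eqrevealing}), the mutual information in nats satisfies
\begin{align*}
I(G;H)&=\Ent(X)-\Ex\,\Ent_H(X)\\
&\ge(1-12\eta)\Big(\frac{d(d-1)}2-\eta d^2\Big)\ln\frac1{C_1\delta}-7d^2\\
&\ge(1-\gamma)\frac{d^2}2\ln\frac1{C_1\delta}-7d^2 .
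\end{align*}
The last step uses $d\ge1/\eta$ and $(1-12\eta)(1-3\eta)\ge1-\gamma$. Now $\delta^2=N^3\epsilon$, and the map $G\mapsto B(G)$ is injective. This proves the statement about mutual information.

Finally, fix $(a,\omega)$. The view $H$ is then determined by the string of replies of follower 2, and the possible complete strings form a prefix-free set. The entropy of such a string, in bits, is at most its expected length. Since $G$ is independent of $(a,\omega)$,
\[
I(G;H)\le I(G;H\mid a,\omega)\le K_2\ln2 .
\]
This proves (\ref{eqmain}). \hfill$\square$

\section{Consequences for Dual Decomposition}
\label{secdd}

Dual decomposition is applied in \cite{tfl} to resource allocation. Consider the basic instance
\begin{equation}
\label{eqallocation}
\min\ \sum_{i=1}^Nv(z_i;\theta_i)\qquad\text{s.t.}\quad\sum_{i=1}^Nz_i=0,
\end{equation}
where $z_i\in\R^d$ is the net trade of follower $i$ in $d$ resources. A mechanism must now output a feasible allocation. Efficiency and dominance are defined as before, with the costs $v(z_i;\theta_i)$.

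\begin{theorem}
\label{theoallocation}
Theorem \ref{theomain} holds for problem (\ref{eqallocation}), with $N^4$ in place of $N^3$.
\end{theorem}

\begin{proof}
Use the types of Section \ref{secrotation}, except that $\theta_2=(B(-G)^{-1},0)$, which belongs to $\Theta$. The market-clearing price and the efficient trade of follower 1 are
\[
\lambda^*=\Big(\sum_iA_i^{-1}\Big)^{-1}a=\frac1N\Big(I-\frac G{4N}\Big)a,
\qquad
z_1^*=a-\lambda^*=\Big(1-\frac1N\Big)a+\frac{Ga}{4N^2}.
\]
The excess social cost of a feasible allocation is at least $\frac12|z_1-z_1^*|^2$. Hence (\ref{eqaccuracy}) holds with $y=4N^2(z_1-(1-1/N)a)$ and $\delta=N^2\sqrt\epsilon$.

In Step 3 of Lemma \ref{lemrotation}, replace $z$ by $z_1$ and take $\alpha=\sqrt\epsilon$. Inequality (\ref{eqcycle}) then holds with $2N^2$ in place of $2N$. Dividing by $\alpha$ gives the same bound on $\Ex\ip{\Omega a}y$ as before. The remaining arguments involve $N$ and $\epsilon$ only through $\delta$, and are unchanged.
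\end{proof}

\begin{corollary}
Fix $N\ge2$, and let $d$ be sufficiently large and $\epsilon$ sufficiently small. Consider an $\epsilon$-efficient, $\epsilon$-dominant mechanism for (\ref{eqallocation}) in which each follower sends at most $d$ numbers of $k$ bits each per iteration. Counting any iterations used to compute taxes, it needs at least $d\log_2(1/\epsilon)/(5k)$ iterations in the worst case.
\end{corollary}
\begin{proof}
Theorem \ref{theoallocation} with $\gamma=1/10$ gives $K_i\ge\frac15d^2\log_2(1/\epsilon)$ once $\epsilon$ is small in terms of $N$.
\end{proof}

Thus, with word length $k=O(\log(1/\epsilon))$, every such variant of dual decomposition needs $\Omega(d)$ iterations. This holds for any step sizes, noise and taxes.

\section{Discussion and Conclusions}
\label{secdiscussion}

The revelation principle replaces an indirect mechanism by a direct one without regard to communication. For quadratic costs and a fixed number of followers, we have shown that this replacement loses nothing to first order when dominant strategies are required, in the limit of high dimension and high accuracy. The use of ex-post equilibrium in \cite{tfl} is therefore essential to the savings of iterative algorithms in this regime.

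The results have three limitations. First, we have not optimized $d_0$ and $C$, and the values given by the proof are very large. Second, (\ref{eqmain}) is informative only when $N^3\epsilon$ is small. We do not know the right dependence on $N$. In large populations, differential privacy offers another route to approximate incentives \cite{hsu}. Third, dominance is required against all opponents, including the computationally unbounded one in Lemma \ref{lemrotation}. Guarantees against bounded opponents, based on cryptographic commitments, are not excluded.

It would be useful to determine the cost of dominance for the structured Hessians that arise in model predictive control. Lemmas \ref{lemrotation} and \ref{lemexposed} do not rely on the prior of $G$ being uniform, so they remain available in that setting.

\appendices

\section{Proofs of Propositions \ref{propexpost} and \ref{propdirect}}
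\label{appbench}

For every type profile, the social cost has Hessian between $\frac N2I$ and $2NI$, and its minimizer $z^*$ satisfies $|z^*|\le2$. We use the standard volume bound: a subset of a ball of radius $t$ in an $m$-dimensional normed space contains a $\rho$-net of size at most $(1+2t/\rho)^m$. Unused codewords are interpreted as a fixed valid report.

\begin{proof}[Proof of Proposition \ref{propexpost}]
Put $\rho=\sqrt{\epsilon/(32N)}$ and $z^0=0$. In round $k$, follower $i$ reports a point $g_i^k$ within $\rho$ of $A_iz^k-a_i$, taken from a $\rho$-net of the ball of radius $5$. The leader forwards the reports. The next iterate is the projection of $z^k-\frac1{2N}\sum_ig_i^k$ onto the ball of radius $2$. In a faithful run,
\[
|z^{k+1}-z^*|\le\tfrac34|z^k-z^*|+\tfrac\rho2 .
\]
After $O(\log(1/\rho))$ rounds, the error is at most $4\rho$. The excess social cost is then at most $16N\rho^2=\epsilon/2$.

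Each follower next reports his cost at the final iterate, to within $\epsilon/(4N)$. This cost lies in $[-6,6]$. His tax is the sum of the other followers' reports. If the others are faithful, his net cost is within $\epsilon/4$ of the social cost, whatever he does. He can therefore gain at most $\epsilon$. Each round uses $O(d\log(N/\epsilon))$ bits per follower.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propdirect}]
Put $\rho=\sqrt{\epsilon/(9N)}$. In the norm $\max\{\|A\|,|a|\}$, the set $\Theta$ contains a $\rho$-net of size at most $(1+4/\rho)^{d(d+3)/2}$. Each follower reports a nearest net point $\hat\theta_i$, in response to empty queries. Since $1+4/\rho\le13\sqrt{N/\epsilon}$, the number of bits is as claimed. The leader minimizes $\sum_jv(z;\hat\theta_j)$ and charges $p_i=\sum_{j\ne i}v(z;\hat\theta_j)$.

The other reports do not depend on the action of follower $i$. Given those reports, his net cost is
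\[
\Phi(z)=v(z;\theta_i)+\sum_{j\ne i}v(z;\hat\theta_j).
\]
If he is faithful, then $|\nabla\Phi(z)|\le3\rho$, because $|z|\le2$. Strong convexity gives $\Phi(z)-\min\Phi\le9\rho^2/N\le\epsilon$. This proves $\epsilon$-dominance. If everyone is faithful, the gradient of the true social cost at $z$ has norm at most $3N\rho$. The efficiency loss is therefore at most $9N\rho^2=\epsilon$.
\end{proof}

\section{Proof of Lemma \ref{lemw}}
\label{appw}

(a) The independent coupling has value zero. The upper bound follows from $\Ex\ip gY=\Ex\ip g{Y-c}$ and the Cauchy--Schwarz inequality.

(b) By scaling, assume $\|L\|\le1$. Take a coupling of a standard Gaussian $g$ with $LY$, and extend it to $Y$. Let $g'$ be an independent standard Gaussian. Then $\tilde g=L^\top g+(I-L^\top L)^{1/2}g'$ is a standard Gaussian, and $\Ex\ip{\tilde g}Y=\Ex\ip g{LY}$.

(c) A mixture of couplings for the $Y_k$, with weights $t_k$, is a coupling for $Y$. Take each component arbitrarily close to optimal.

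(d) Let $g_1,\dots,g_m$ be independent standard Gaussians. Generate the coordinates of $Y$ successively by conditional quantiles, so that $Y_j=f_j(g_j;Y_{<j})$ with $f_j$ nondecreasing in $g_j$. Put $\Delta_j=Y_j-f_j(0;Y_{<j})$. Since $g_j$ is independent of $Y_{<j}$,
\[
\Ex[g_jY_j]=\Ex[g_j\Delta_j]=\Ex\big[|g_j|\,|\Delta_j|\big].
\]
Given $Y_{<j}$ and the sign of $g_j$, the quantity $|\Delta_j|$ is nondecreasing in $|g_j|$. Two nondecreasing functions of one variable have nonnegative covariance. Hence $\Ex[g_jY_j]\ge\sqrt{2/\pi}\,\Ex|\Delta_j|$, and
\[
\sum_j\Ex|\Delta_j|\le\sqrt{\pi/2}\;w(Y).
\]
The Laplace law maximizes entropy for a given first absolute moment. Thus
\[
\Ent(Y_j\mid Y_{<j})\le\Ent(\Delta_j)\le\ln(2e\,\Ex|\Delta_j|).
\]
Sum over $j$, use the concavity of the logarithm, and note that $2e\sqrt{\pi/2}<7$. \hfill$\square$

\section{Proof of Lemma \ref{lemgeometry}}
\label{appgeometry}

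Let $Z$ be a $k\times l$ matrix with independent standard Gaussian entries, where $l\le k$. By \cite[Theorem II.13]{davidson}, $\Ex\|Z\|\le\sqrt k+\sqrt l$, and each of the inequalities
\begin{equation}
\label{eqgaussian}
\|Z\|\le\sqrt k+\sqrt l+t,\qquad s_{\min}(Z)\ge\sqrt k-\sqrt l-t
\end{equation}
fails with probability at most $e^{-t^2/2}$ for $t\ge0$. Here $s_{\min}$ is the smallest singular value. We need the following consequence.

\emph{Claim.} Let $V$ be a $k$-dimensional subspace of a Euclidean space of dimension at most $d$, where $k\ge4n$. Let $E'$ be a uniformly random $n$-dimensional subspace of that space. With probability at least $1-2e^{-k/32}$,
\begin{equation}
\label{eqangle}
|P_Vx|^2\ge\frac k{49d}\,|x|^2\qquad\text{for all }x\in E' .
\end{equation}

To see this, realize $E'$ as the range of a Gaussian matrix $Z$ with $n$ columns, and take $t=\sqrt k/4$ in (\ref{eqgaussian}). With the stated probability, $s_{\min}(P_VZ)\ge\sqrt k/4$ and $\|Z\|\le7\sqrt d/4$. These two bounds imply (\ref{eqangle}).

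Now define the positive semidefinite matrices
\[
\Pi=\sum_jD_j^2,\qquad \Pi_1=\sum_jD_jP_{E_1}D_j .
\]
Both annihilate $a$. By (\ref{eqbessel}), $\|\Pi\|\le d$ and $\|\Pi_1\|\le n$.

Since $\tr\Pi=\dim U\ge\eta d^2$, at least $\eta d/2$ eigenvalues of $\Pi$ are at least $\eta d/2$. Apply the claim inside $a^\perp$, to the span of their eigenvectors and to $E_1$. Except with probability $2e^{-\eta d/64}$,
\[
\tr\Pi_1=\tr(P_{E_1}\Pi)\ge n\cdot\frac{\eta d}2\cdot\frac\eta{98}=2\beta nd .
\]

Fix such an $E_1$. At least $\beta d$ eigenvalues of $\Pi_1$ are at least $\beta n$. Let $V_1$ be the span of their eigenvectors, and let $V=V_1\cap E_1^\perp$. Then $V$ is orthogonal to both $a$ and $E_1$, and
\[
\dim V\ge\beta d-n\ge\beta d/2\ge4n .
\]
Given $E_1$, the subspace $E_2$ is uniformly distributed in $(\spn\{a\}\oplus E_1)^\perp$. By the claim, except with probability $2e^{-\beta d/64}$, we have $|P_Vx|^2\ge\beta|x|^2/98$ for all $x\in E_2$.

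For $q\in E$ we have $P_Vq=P_VP_{E_2}q$. Therefore
\[
\sum_j|P_ED_jq|^2\ge q^\top\Pi_1q\ge\beta n\,|P_Vq|^2\ge\frac{\beta^2n}{98}\,|P_{E_2}q|^2
\qquad\text{for all }q\in E .
\]
By symmetry, the same bound with $E_1$ in place of $E_2$ holds with the same probability. Both hold except with probability at most $8e^{-\beta d/64}$, which is less than $1/2$ for large $d$.

Finally, if $q\in E$ is a unit vector with $\ip qa^2\le1/2$, then one of $|P_{E_1}q|^2$ and $|P_{E_2}q|^2$ is at least $1/4$. This proves (\ref{eqgeometry}). \hfill$\square$

\end{document}
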